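\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\Bias}{Bias}

\title{\bf Estimation of the $m$th Gini index: Least possible bias for general populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the bias of any estimator of the $m$th Gini index, including the classical Gini coefficient, can decay when only the order of the upper tail of the population is known. Exponentially small bias is attainable if and only if the tail is $O(e^{-\delta\sqrt{x}})$ for some $\delta>0$ (Hardy's condition). It is attainable with bounded mean absolute error if and only if the tail is $O(e^{-\delta x})$ (Cram\'er's condition). Under a finite mean alone, every subexponential rate is attainable. In all three cases the estimator can be kept exactly unbiased for gamma populations.
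\end{abstract}

\section{Introduction}\label{sec:01}

Inequality is often measured from small samples, in which the sample Gini coefficient can be noticeably biased; see \cite{Deltas2003}. Gamma populations are an exception. \cite{Baydil2025} showed that the bias vanishes for them, and \cite{VilaSaulo2025} proved the same for the $m$th Gini index of \cite{Gavilan2024}. Exact unbiasedness under the gamma law has since been obtained for wide classes of indices \citep{VilaSaulo2026,VSQ2026a}, but it is lost already for gamma mixtures \citep{VSQ2026b,VilaQuintino2026}. For general populations, \cite{Zou2025} gave an exact formula for the bias and a correction based on a parametric model, and expansions such as those of \cite{Withers2010} reduce the bias of smooth functionals to a fixed power of $1/n$. The bias arises from the division by the mean. In the Monte Carlo literature, a reciprocal mean is estimated without bias from a random and unbounded number of observations, provided that a tuning constant lies in a range determined by the unknown population \citep{Moka2019,Chopin2024}. These results do not say how small the bias of an estimator based on $n$ observations can be once the gamma assumption is dropped.

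In this paper, we answer that question for every class of populations defined by the order of the upper tail, $1-F(x)=O(\tau(x))$. Our main result, Theorem \ref{main}, shows that some estimator has exponentially small bias at every population of the class if and only if
\begin{align}\label{hardy}
\tau(x)=O(e^{-\delta\sqrt{x}})\quad\text{for some }\delta>0.
\end{align}
This is Hardy's condition, known from the Stieltjes moment problem \citep{Stoyanov2013}. If the mean absolute error must also remain bounded, or merely grow subexponentially, the necessary and sufficient condition becomes that of Cram\'er,
\begin{align}\label{cramer}
\tau(x)=O(e^{-\delta x})\quad\text{for some }\delta>0.
\end{align}
When \eqref{hardy} fails, as it does for lognormal and Pareto tails, any prescribed rate $e^{-o(n)}$ is still attainable. All our estimators retain the exact gamma unbiasedness found by \cite{VilaSaulo2025}. The link between bias and polynomial approximation is well known \citep[see, e.g.,][]{JiaoHan2020}, and we allow constants to depend on the population, as in the universal rates of \cite{Bousquet2021}. The main new steps are the construction under \eqref{hardy} and the proof that both conditions are necessary.

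Section \ref{sec:02} constructs the estimators. Section \ref{sec:03} proves the lower bounds and the main theorem. Section \ref{sec:04} gives an example in which the biases are computed exactly, and Section \ref{sec:05} concludes.

\section{Bias-corrected estimators of the $m$th Gini index}\label{sec:02}

A \emph{population} is a distribution $F$ on $[0,\infty)$ with mean $\mu\in(0,\infty)$. Let $X,X_1,X_2,\ldots$ be independent with distribution $F$, let $\mathscr{L}_F(z)=\E[e^{-zX}]$, and let $\|\cdot\|_2$ denote the $L^2$ norm. Fix $m\geqslant2$ and write $R(x_1,\ldots,x_m)=\max_ix_i-\min_ix_i$. The $m$th Gini index and the estimator of \cite{VilaSaulo2025} are
\begin{align*}
IG_m={\E[R(X_1,\ldots,X_m)]\over m\mu},
\qquad
\widehat{IG}_m={U\over\overline X},
\qquad
U={1\over m\binom nm}\sum_{1\leqslant i_1<\cdots<i_m\leqslant n}R(X_{i_1},\ldots,X_{i_m}),
\end{align*}
where $\overline X$ is the sample mean and $0/0=0$. Since $0\leqslant R\leqslant\max_ix_i\leqslant\sum_ix_i$, we have $0\leqslant\widehat{IG}_m\leqslant1$ and $0\leqslant IG_m<1$. Let $b_n(F)\in[-1,1]$ be the bias of $\widehat{IG}_m$ in samples of size $n$. The result of \cite{VilaSaulo2025} is that
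\begin{align}\label{gamma}
b_n(F)=0\quad\text{for all }n\geqslant m\text{ whenever $F$ is a gamma distribution.}
\end{align}

An \emph{estimator} is a sequence of Borel functions $T_n=T_n(X_1,\ldots,X_n)$, $n\geqslant n_0$, integrable under the populations being considered. We write $\Bias(T_n,F)=\E_F[T_n]-IG_m(F)$. The bias is \emph{exponentially small} at $F$, and the estimator is \emph{stable} at $F$, if, respectively,
\begin{align*}
\limsup_{n\to\infty}|\Bias(T_n,F)|^{1/n}<1,
\qquad
\limsup_{n\to\infty}\,(\E_F|T_n|)^{1/n}\leqslant1.
\end{align*}
Any estimator with bounded mean absolute error is stable. Randomized estimators need no separate treatment, because averaging over the randomization preserves the bias and does not increase $\E_F|T_n|$.

Our estimators have a common form, which adapts the covariance correction of \cite{Hartley1954} to an unknown mean. Let $n\geqslant3m$ and $\nu=\lfloor n/3\rfloor$. Take three disjoint blocks of $\nu$ observations, numbered modulo $3$, and use a superscript $(j)$ for a statistic computed from block $j$. Given an integrable statistic $Y_n$ of $\nu$ observations, intended to estimate $1/\mu$, define
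\begin{align}\label{estimator}
\widetilde{IG}_m={1\over3}\sum_{j=1}^3\widehat{IG}_m^{(j)}
\left[1+\big(\overline X^{(j)}-\overline X^{(j+1)}\big)Y_n^{(j+2)}\right].
\end{align}

\begin{proposition}\label{factor}
For every population,
\begin{align}\label{product}
\Bias(\widetilde{IG}_m,F)=b_\nu(F)\,(1-\mu\E[Y_n]).
\end{align}
In particular, $\widetilde{IG}_m$ is unbiased for gamma populations. Moreover:
\begin{enumerate}[(i)]
\item if $\sup_n\E|Y_n|<\infty$, then $\E|\widetilde{IG}_m-IG_m|\to0$;
\item if $\E[X^2]<\infty$ and $\|Y_n-1/\mu\|_2\to0$, then $n\E[(\widetilde{IG}_m-\widehat{IG}_m)^2]\to0$, where $\widehat{IG}_m$ uses all $n$ observations.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\theta=IG_m$. The blocks are independent and $\E[\widehat{IG}_m\overline X]=\E[U]=\theta\mu$. Hence each summand in \eqref{estimator} has expectation $\theta+b_\nu+\{\theta\mu-(\theta+b_\nu)\mu\}\E[Y_n]$. This gives \eqref{product}, and \eqref{gamma} gives the gamma case.

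By the law of large numbers for $U$-statistics, the bounded variables $\widehat{IG}_m^{(j)}$ tend to $\theta$ in probability, and so in $L^1$. Each correction term has $L^1$ norm at most $\E|\overline X^{(1)}-\overline X^{(2)}|\,\E|Y_n|$. This proves (i).

For (ii), put $\psi(x)=\{\E[R(x,X_2,\ldots,X_m)]-m\mu\theta-\theta(x-\mu)\}/\mu$, and let $\overline\psi$ be the sample mean of the $\psi(X_i)$. We have
\begin{align*}
\mu(\widehat{IG}_m-\theta)=(U-\theta\overline X)-(\widehat{IG}_m-\theta)(\overline X-\mu).
\end{align*}
By the projection theorem of \cite{Hoeffding1948}, $U-\theta\overline X=\mu\overline\psi+O(1/n)$ in $L^2$. The variables $n(\overline X-\mu)^2$ are uniformly integrable, and $\widehat{IG}_m-\theta$ is bounded and tends to zero in probability. Therefore $\widehat{IG}_m=\theta+\overline\psi+o(n^{-1/2})$ in $L^2$. The same argument and the independence of the blocks show that the $j$th summand in \eqref{estimator} equals
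\begin{align*}
\theta+\overline\psi^{(j)}+{\theta\over\mu}\big(\overline X^{(j)}-\overline X^{(j+1)}\big)+o(n^{-1/2})\quad\text{in }L^2.
\end{align*}
The differences of means cancel in the sum over $j$. Since $n-3\nu\leqslant2$, (ii) follows.
\end{proof}

It remains to choose $Y_n$. The first choice starts from the geometric series for $1/\mu$ used by \cite{Moka2019} and \cite{Chopin2024}. Let $S=X_1+\cdots+X_\nu$ and
\begin{align}\label{V}
V(c)=(\nu+1)\int_0^c\prod_{i=1}^\nu(1-zX_i)\,\dd z,
\qquad\text{so that}\qquad
\mu\E[V(c)]=1-(1-c\mu)^{\nu+1}.
\end{align}
Thus $V(c)$ is the $U$-statistic for $c\sum_{k=0}^\nu(1-c\mu)^k$. We let the data choose $c$. By convexity, the set of $z\in[0,1]$ with $\sum_{i=1}^\nu(zX_i-1)_+\leqslant zS/4$ is an interval, which we denote by $[0,\zeta]$.

\begin{proposition}\label{prop-cramer}
Let $c_n\in(0,1]$ satisfy $c_n\to0$ and $nc_n/\log n\to\infty$, and let $Y_n=V(\max\{\zeta,c_n\})$.
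\begin{enumerate}[(i)]
\item For every population, $1-\mu\E[Y_n]=O(e^{-\nu c_n\mu/3})$ and $\sup_n\E|Y_n|<\infty$.
\item If $\E[X^2]<\infty$, then $\|Y_n-1/\mu\|_2\to0$.
\item If $1-F(x)=O(e^{-\delta x})$ for some $\delta>0$, then $1-\mu\E[Y_n]=O(e^{-\gamma n})$ for some $\gamma>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each $Y_n$ is integrable, since $|Y_n|\leqslant(\nu+1)\prod_i(1+X_i)$. For $u\geqslant0$,
\begin{align*}
|1-u|=1-u+2(u-1)_+\leqslant\exp\{-u+2(u-1)_+\}.
\end{align*}
Hence $\prod_i|1-zX_i|\leqslant e^{-zS/2}$ for $z\leqslant\zeta$. It follows that, for $0<c\leqslant1$,
\begin{align}\label{compare}
\|V(\max\{\zeta,c\})-V(c)\|_2\leqslant(\nu+1)\|e^{-cS/2}\|_2=(\nu+1)\mathscr L_F^{\nu/2}(c).
\end{align}

As $\mathscr L_F(c)=1-c\mu+o(c)$ when $c\to0$, the right side of \eqref{compare} is $O(e^{-\nu c_n\mu/3})$ at $c=c_n$. Together with \eqref{V}, this gives the first assertion in (i). Since $\E[(zX-1)_+]=o(z)$, we have $\E|1-zX|\leqslant e^{-z\mu/2}$ for small $z$. Thus $\E|V(c_n)|\leqslant4/\mu$ for large $n$, and \eqref{compare} gives the second assertion.

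Suppose that $\E[X^2]<\infty$. For $z\leqslant\mu/\E[X^2]$ we have $\E[(1-zX)^2]\leqslant e^{-z\mu}$. By Minkowski's inequality, $\|V(c)\|_2\leqslant4/\mu$ for $c\leqslant\mu/\E[X^2]$. Also,
\begin{align*}
\E[V^2(c_n)]={(\nu+1)^2\over\nu^2}\int_0^{\nu c_n}\!\!\int_0^{\nu c_n}
\left\{1-{(u+v)\mu\over\nu}+{uv\E[X^2]\over\nu^2}\right\}^\nu\dd u\,\dd v.
\end{align*}
The integrand tends to $e^{-(u+v)\mu}$. For large $n$, the Cauchy--Schwarz inequality bounds its absolute value by $e^{-(u+v)\mu/2}$. So $\E[V^2(c_n)]\to1/\mu^2$, while $\E[V(c_n)]\to1/\mu$. With \eqref{compare}, this proves (ii).

For (iii), fix $c>0$ with $c\leqslant\min\{1,\mu/\E[X^2]\}$ and $\E[(cX-1)_+]<c\mu/4$. The variable $(cX-1)_+-cX/4$ has negative mean and a finite moment generating function near zero. By Chernoff's bound, $\Prob(\zeta<c)$ is exponentially small in $n$. Once $c_n\leqslant c$, we have $Y_n=V(\max\{\zeta,c\})$ on $\{\zeta\geqslant c\}$. Therefore
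\begin{align*}
\E|Y_n-V(c)|\leqslant(\nu+1)\mathscr L_F^{\nu/2}(c)+(\|Y_n\|_2+4/\mu)\,\Prob(\zeta<c)^{1/2},
\end{align*}
which is exponentially small by (ii). Since $0\leqslant1-c\mu<1$, the result follows from \eqref{V}.
\end{proof}

The second choice of $Y_n$ works under Hardy's condition. It treats incomes of size $4^l$ with polynomials whose degree is only of order $2^l$, and this is the origin of the square root in \eqref{hardy}.

\begin{proposition}\label{prop-hardy}
There is a sequence of statistics $Y_n$, each a bounded function of $\nu$ observations, with the following property. If $F$ is a population with $1-F(x)=O(e^{-\delta\sqrt x})$ for some $\delta>0$, then $1-\mu\E[Y_n]=O(e^{-cn})$ for some $c>0$.
\end{proposition}

\begin{proof}
Put $s=\lfloor\nu/2\rfloor$, $\mu_l=\E[\min\{X,4^l\}]$ for $l\geqslant0$, and $x_l=\mu_l-\mu_{l-1}$ for $l\geqslant1$. Then $0<\mu_0\leqslant1$, $\mu_l\leqslant4^l$ and $\mu_l\uparrow\mu$. A polynomial of total degree at most $s$ in finitely many $\mu_l$ has a bounded unbiased estimator based on $s$ observations: replace each monomial $\mu_{l_1}\cdots\mu_{l_k}$ by $\prod_{i=1}^k\min\{X_i,4^{l_i}\}$. We approximate $1/\mu$ by such polynomials.

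\smallskip
\emph{Step 1: a series for $1/\mu$.} Let $0<\varepsilon\leqslant1/4$ and $d=\lceil\varepsilon^{-1/2}\rceil$. For an integer $K\geqslant1$, the Fej\'er kernel $\sin^2(K\varphi)/\sin^2\varphi$ is a polynomial of degree $K-1$ in $\sin^2\varphi$. So, for $l\geqslant1$, the formula
\begin{align*}
r_l(4^l\sin^2\varphi)=\left\{{\sin(d2^l\varphi)\over d2^l\sin\varphi}\right\}^4
\end{align*}
defines a polynomial $r_l$ of degree $2d2^l-2$. It satisfies
\begin{align}\label{fejer}
r_l(0)=1,\qquad 0\leqslant r_l(u)\leqslant\min\{1,\varepsilon^2/u^2\}\quad\text{for }0<u\leqslant4^l.
\end{align}
Set $\pi_0=1$ and
\begin{align*}
\pi_l=\pi_{l-1}\left\{1-x_l\,{1-r_l(\mu_l)\over\mu_l}\right\},\qquad l\geqslant1.
\end{align*}
Because $r_l(0)=1$, the factor in braces is a polynomial of degree at most $2d2^l-2$ in $(\mu_{l-1},\mu_l)$. Hence $\pi_l$ is a polynomial of degree at most $4d2^l$. As $0\leqslant x_l\leqslant\mu_l$, the factor lies in $[0,1]$, so $\pi_l$ decreases to a limit $\pi_\infty\geqslant0$. Multiplying the recursion by $\mu_l$ gives
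\begin{align}\label{telescope}
\mu_l\pi_l=\mu_{l-1}\pi_{l-1}+x_lr_l(\mu_l)\pi_{l-1}.
\end{align}
Now define
\begin{align*}
A_0=1,\quad A_l=\pi_l-\pi_{l-1},\qquad B_0=1-\mu_0,\quad B_l=-x_lr_l(\mu_l)\pi_{l-1}\qquad(l\geqslant1).
\end{align*}
Both $A_l$ and $B_l$ are polynomials of degree at most $4d2^l$, and
\begin{align}\label{small}
|A_l|\leqslant x_l/\mu_0,\qquad|B_l|\leqslant x_l\qquad(l\geqslant1).
\end{align}
The majorant in \eqref{fejer} is non-increasing, so $x_lr_l(\mu_l)$ is at most its integral over $[\mu_{l-1},\mu_l]$. Consequently,
\begin{align}\label{sums}
\sum_{l\geqslant0}|A_l|\leqslant2,\qquad
\sum_{l\geqslant0}|B_l|\leqslant1-\mu_0+\int_0^\infty\min\{1,\varepsilon^2/u^2\}\,\dd u=1-\mu_0+2\varepsilon.
\end{align}
We have $\sum_lA_l=\pi_\infty$ and, by \eqref{telescope}, $\sum_lB_l=1-\mu\pi_\infty$. If $\varepsilon\leqslant\mu_0/4$, then $\sum_l|B_l|<1$. In that case $\pi_\infty>0$, and we obtain the absolutely convergent expansion
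\begin{align}\label{series}
{1\over\mu}={\sum_lA_l\over1-\sum_lB_l}=\sum_{k\geqslant0}\ \sum_{l_0,\ldots,l_k\geqslant0}A_{l_0}B_{l_1}\cdots B_{l_k}.
\end{align}

\smallskip
\emph{Step 2: truncation.} For any $\varepsilon\in(0,1/4]$, let $Q_\varepsilon$ be the sum of the finitely many terms in \eqref{series} with
\begin{align*}
2^{l_0}+\cdots+2^{l_k}\leqslant s/(4d).
\end{align*}
It is a polynomial of degree at most $s$ in the $\mu_l$, and its coefficients depend only on $s$ and $d$.

The tail assumption gives $x_l\leqslant4^l\Prob(X>4^{l-1})=O(4^le^{-\delta2^{l-1}})$. By dominated convergence there is $\gamma>0$, depending only on $F$, such that
\begin{align*}
e^\gamma-1+\sum_{l\geqslant1}x_l(e^{\gamma2^l}-1)\leqslant\mu_0/4.
\end{align*}
Suppose that $\mu_0/16\leqslant\varepsilon\leqslant\mu_0/4$. By \eqref{small} and \eqref{sums},
\begin{align*}
\sum_{l\geqslant0}|A_l|e^{\gamma2^l}\leqslant3,\qquad
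\sum_{l\geqslant0}|B_l|e^{\gamma2^l}\leqslant1-\mu_0/4.
\end{align*}
Every omitted term has $\exp\{\gamma(2^{l_0}+\cdots+2^{l_k})\}>e^{\gamma s/(4d)}$. Hence, with $d_0=\lceil4/\sqrt{\mu_0}\rceil\geqslant d$,
\begin{align}\label{good}
|Q_\varepsilon-1/\mu|\leqslant3e^{-\gamma s/(4d)}\sum_{k\geqslant0}(1-\mu_0/4)^k
\leqslant{12\over\mu_0}\,e^{-\gamma s/(4d_0)}.
\end{align}

\smallskip
\emph{Step 3: choice of $\varepsilon$.} From the first $s$ observations compute
\begin{align*}
\widehat\varepsilon={1\over8s}\Big(1+\sum_{i=1}^s\min\{X_i,1\}\Big)\in\Big[{1\over8s},{1\over4}\Big].
\end{align*}
Let $Y_n$ be the unbiased estimator of $Q_{\widehat\varepsilon}$ based on the next $s$ observations. Only finitely many values of $d$ can occur, so $Y_n$ is bounded, and $\E[Y_n]=\E[Q_{\widehat\varepsilon}]$. By Hoeffding's inequality, the event $\mathcal E=\{\widehat\varepsilon\notin[\mu_0/16,\mu_0/4]\}$ has exponentially small probability.

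For every $\varepsilon$, \eqref{sums} gives $|Q_\varepsilon|\leqslant2\sum_{k=0}^se^{k(2\varepsilon-\mu_0)}$. Since $e^t\leqslant1+2t$ on $[0,1/2]$,
\begin{align*}
\E[e^{4k\widehat\varepsilon}]\leqslant e^{1/2}(1+k\mu_0/s)^s\leqslant2e^{k\mu_0},\qquad0\leqslant k\leqslant s.
\end{align*}
Thus $\|Q_{\widehat\varepsilon}\|_2\leqslant2\sqrt2\sum_{k\geqslant0}e^{-k\mu_0/2}$ for all $n$. Finally, by \eqref{good},
\begin{align*}
|\E[Y_n]-1/\mu|\leqslant{12\over\mu_0}\,e^{-\gamma s/(4d_0)}+(\|Q_{\widehat\varepsilon}\|_2+1/\mu)\,\Prob(\mathcal E)^{1/2},
\end{align*}
and both terms are exponentially small in $n$.
\end{proof}

\section{Least possible bias of $m$th Gini index estimators}\label{sec:03}

We now show that the tail conditions above cannot be weakened. Along a line of mixtures, the expectation of any estimator is a polynomial, whereas $IG_m$ has a pole at the signed mixture whose mean is zero. Two facts about polynomials turn this observation into a lower bound. The first is a form of the polynomial lemma of \cite{Leja1933}.

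\begin{lemma}\label{poly}
\begin{enumerate}[(i)]
\item Let $f_n$ be real polynomials of degree at most $n+1$ such that $\sup_n|f_n(t)|<\infty$ for each $t\in[0,1/2]$. Then, for $0<r\leqslant1/16$,
\begin{align*}
\limsup_{n\to\infty}\ \max_{t\in\mathbb C,\,|t|\leqslant r}|f_n(t)|^{1/n}\leqslant1+4\sqrt r.
\end{align*}
\item For every polynomial $f$, every integer $k\geqslant1$ and $0<w\leqslant\rho$,
\begin{align*}
|f(-\rho)|\leqslant{2\over4^k}\max_{t\in\mathbb C,\,|t|\leqslant9\rho}|f(t)|
+\left({4e\rho\over w}\right)^k\max_{0\leqslant t\leqslant w}|f(t)|.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), we use two classical inequalities for a real polynomial $P$ of degree at most $q$; see \cite{Borwein1995}. The Remez inequality implies that, if $0<\eta<1$ and $|P|\leqslant C$ on a subset of $[-1,1]$ of measure at least $2(1-\eta)$, then $|P|\leqslant C\{(1+\sqrt\eta)/(1-\sqrt\eta)\}^q$ on $[-1,1]$. Bernstein's inequality gives $|P(y)|\leqslant(|y|+|y^2-1|^{1/2})^q\max_{[-1,1]}|P|$ for complex $y$. We apply both with $y=1-4t$.

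The sets $\{t\in[0,1/2]:\sup_n|f_n(t)|\leqslant C\}$ increase to $[0,1/2]$ as $C\to\infty$. So $\eta$ can be taken arbitrarily small, and $\limsup_n\max_{[0,1/2]}|f_n|^{1/n}\leqslant1$. For $|t|\leqslant r\leqslant1/16$ we have $|y|\leqslant1+\sqrt r$ and $|y^2-1|\leqslant9r$. This proves (i).

For (ii), let $L$ be the Lagrange interpolant of $f$ at $t_i=iw/k$, $1\leqslant i\leqslant k$, and let $\omega(t)=\prod_i(t-t_i)$. Hermite's remainder formula gives
\begin{align*}
|f(-\rho)-L(-\rho)|={1\over2\pi}\left|\oint_{|t|=9\rho}{\omega(-\rho)f(t)\over\omega(t)(t+\rho)}\,\dd t\right|
\leqslant{9\over8}\left({2\rho\over8\rho}\right)^k\max_{|t|\leqslant9\rho}|f(t)|.
\end{align*}
By Lagrange's formula, $|L(-\rho)|$ is at most $\max_{[0,w]}|f|$ times
\begin{align*}
\sum_{i=1}^k{(2\rho k/w)^{k-1}\over(i-1)!\,(k-i)!}=\left({4\rho\over w}\right)^{k-1}{k^k\over k!}\leqslant\left({4e\rho\over w}\right)^k.
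\end{align*}
Adding the two bounds proves (ii).
\end{proof}

\begin{theorem}\label{lower}
Let $H_0,H_1,\ldots$ be populations with means $M_j\to\infty$. Let $w_1,w_2,\ldots>0$ satisfy $\sum_jw_j\leqslant1/2$ and $\sum_jw_jM_j<\infty$, and put
\begin{align*}
F_p=H_0+\sum_{j\geqslant1}p_j(H_j-H_0),\qquad p\in\mathcal K=\prod_{j\geqslant1}[0,w_j].
\end{align*}
Let $T_n$ be an estimator that is integrable under every $F_p$. Assume one of the following:
\begin{enumerate}[(a)]
\item $\log(1/w_j)=o(\sqrt{M_j})$, and the bias of $T_n$ is bounded in $n$ at each finite mixture of the $H_j$;
\item $\log(1/w_j)=o(M_j)$, and $T_n$ is stable at each finite mixture of the $H_j$.
\end{enumerate}
Then there is $p\in\mathcal K$ such that the bias of $T_n$ is not exponentially small at $F_p$. In fact, such $p$ form a dense $G_\delta$ subset of $\mathcal K$ in the product topology.
\end{theorem}

\begin{proof}
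\emph{Step 1: reduction to a uniform bound.} Put $p_0=1-\sum_{j\geqslant1}p_j$ and $w_0=1-\sum_{j\geqslant1}w_j$, so that $p_j\leqslant2w_j$ for all $j\geqslant0$. We have
\begin{align*}
\E_{F_p}[T_n]=\sum_{j_1,\ldots,j_n\geqslant0}p_{j_1}\cdots p_{j_n}\int T_n\,\dd H_{j_1}\cdots\dd H_{j_n}.
\end{align*}
Since $\E_{F_w}|T_n|<\infty$, all these integrals exist and the sum is continuous in $p$ by dominated convergence. The same holds for the numerator and the denominator of $IG_m(F_p)$. Hence the sets
\begin{align*}
E_i=\{p\in\mathcal K:|\Bias(T_n,F_p)|\leqslant e^{-n/i}\text{ for all }n\geqslant i\},\qquad i\geqslant\max\{n_0,m\},
\end{align*}
are closed. Their union is the set of $p$ at which the bias is exponentially small. As $\mathcal K$ is compact and metrizable, by Baire's theorem it suffices to show that each $E_i$ has empty interior.

Suppose that some $E_i$ has an interior point. A basic open set restricts only finitely many coordinates. So there are an integer $J$ and a mixture $F^\circ$ of $H_0,\ldots,H_J$, with weight $p_0\geqslant1/2$ on $H_0$, such that
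\begin{align}\label{uniform}
|\Bias(T_n,F^\circ+t(H_j-H_0))|\leqslant e^{-n/i}
\qquad(j>J,\ 0\leqslant t\leqslant w_j,\ n\geqslant i).
\end{align}
Let $\mu^\circ$ be the mean of $F^\circ$, and let $\theta^\circ=IG_m(F^\circ)<1$.

\smallskip
\emph{Step 2: the pole.} For $j>J$ and complex $t$, put $F^t=F^\circ+t(H_j-H_0)$. For $t\in[0,1/2]$, this is a finite mixture. Define
\begin{align*}
\mu(t)=\mu^\circ+t(M_j-M_0),\quad
N(t)=\int R\,\dd(F^t)^{\otimes m},\quad
D_n(t)=\mu(t)\int T_n\,\dd(F^t)^{\otimes n}-{N(t)\over m}.
\end{align*}
For $n\geqslant i$, $D_n$ is a real polynomial of degree at most $n+1$, and $D_n(t)=\mu(t)\Bias(T_n,F^t)$ on $[0,1/2]$. For large $j$, let $\rho=\mu^\circ/(M_j-M_0)>0$. Then $\mu(-\rho)=0$, so $D_n(-\rho)=-N(-\rho)/m$ does not depend on $n$. Now
\begin{align*}
N(t)=\sum_{k=0}^m\binom mkt^k\int R\ \dd(H_j-H_0)^{\otimes k}\,\dd(F^\circ)^{\otimes(m-k)}.
\end{align*}
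The integral for $k=0$ equals $m\mu^\circ\theta^\circ$. The one for $k=1$ equals $M_j+O(1)$, because $|R-x_1|\leqslant x_2+\cdots+x_m$. The others are $O(M_j)$, because $0\leqslant R\leqslant x_1+\cdots+x_m$. Therefore
\begin{align}\label{pole}
D_n(-\rho)=-N(-\rho)/m\longrightarrow\mu^\circ(1-\theta^\circ)>0\qquad\text{as }j\to\infty.
\end{align}

Put $\kappa=12\sqrt\rho$ in case (a) and $\kappa=72\rho$ in case (b). In both cases $\kappa\log(1/w_j)\to0$ as $j\to\infty$. Also, $w_jM_j\to0$. We may therefore fix $j$ so large that
\begin{align}\label{choice}
N(-\rho)\neq0,\qquad w_j\leqslant\rho\leqslant1/144,\qquad\kappa\log(1/w_j)<1/i.
\end{align}

\smallskip
\emph{Step 3: growth in a disc.} Let $r=9\rho\leqslant1/16$. We claim that
\begin{align}\label{growth}
\max_{|t|\leqslant r}|D_n(t)|\leqslant e^{\kappa n+o(n)}.
\end{align}
In case (a), the $D_n$ are pointwise bounded on $[0,1/2]$, and \eqref{growth} follows from Lemma \ref{poly}(i). In case (b), for $|t|\leqslant r$ we have $|p_0-t|\leqslant p_0+r\leqslant(1+8r)(p_0-r)$. Comparing mixture weights shows that the total variation measure of $F^t$ is at most $(1+8r)F^r$. Thus
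\begin{align*}
\left|\int T_n\,\dd(F^t)^{\otimes n}\right|\leqslant(1+8r)^n\,\E_{F^r}|T_n|,
\end{align*}
and \eqref{growth} follows from stability at $F^r$.

\smallskip
\emph{Step 4: contradiction.} Apply Lemma \ref{poly}(ii) to $D_n$, with $w=w_j$ and $k=\lceil\kappa n\rceil$. By \eqref{uniform}, \eqref{growth} and $4e\rho\leqslant1$,
\begin{align*}
|D_n(-\rho)|\leqslant2(e/4)^{\kappa n}e^{o(n)}+\mu(w_j)\,w_j^{-\kappa n-1}e^{-n/i}.
\end{align*}
By \eqref{choice}, the right side tends to zero as $n\to\infty$, while the left side is a non-zero constant. Hence $E_i$ has empty interior.
\end{proof}

For a non-increasing function $\tau:[0,\infty)\to(0,1]$, let $\mathcal P(\tau)$ be the class of populations with $1-F(x)=O(\tau(x))$ as $x\to\infty$. The choice $\tau\equiv1$ gives all populations. We can now state the main result.

\begin{theorem}\label{main}
Fix $m\geqslant2$.
\begin{enumerate}[(a)]
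\item An estimator of $IG_m$ with exponentially small bias at every $F\in\mathcal P(\tau)$ exists if and only if $\tau$ satisfies Hardy's condition \eqref{hardy}.
\item An estimator that is stable and has exponentially small bias at every $F\in\mathcal P(\tau)$ exists if and only if $\tau$ satisfies Cram\'er's condition \eqref{cramer}.
\item For every positive sequence $a_n=o(n)$, some estimator has bias $o(e^{-a_n})$ at every population.
\item No estimator satisfies $|\Bias(T_n,F)|^{1/n}\to0$ at every population supported on at most two points.
\end{enumerate}
The estimators in (a)--(c) can be chosen independently of $\tau$, and exactly unbiased for all gamma populations and all $n\geqslant3m$. One estimator serves for both (b) and (c). It converges to $IG_m$ in $L^1$ at every population, and it differs from $\widehat{IG}_m$ by $o(n^{-1/2})$ in $L^2$ whenever $\E[X^2]<\infty$.
\end{theorem}

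\begin{proof}
Sufficiency in (a) follows from Propositions \ref{factor} and \ref{prop-hardy}. For (c) and for sufficiency in (b), use Propositions \ref{factor} and \ref{prop-cramer} with
\begin{align*}
c_n=\min\big\{1,\sqrt{(1+a_n)/n}\big\}.
\end{align*}
This sequence tends to zero and satisfies $a_n+\log n=o(nc_n)$. The same propositions give the assertions that follow (d).

For necessity, let $\beta=1/2$ in (a) and $\beta=1$ in (b), and suppose that $\tau(x)$ is not $O(e^{-\delta x^\beta})$ for any $\delta>0$. Then there are numbers $M_j\geqslant2^j$, $j\geqslant1$, with $\tau(M_j)\geqslant\exp(-M_j^\beta/j)$. Let $H_0$ and $H_j$ be the point masses at $1$ and $M_j$, and put $w_j=\tau(M_j)/(2M_j^2)$. Then $\sum_jw_j\leqslant\sum_jw_jM_j\leqslant1/2$ and $\log(1/w_j)=o(M_j^\beta)$. For $p\in\mathcal K$ and $x\geqslant1$,
\begin{align*}
1-F_p(x)\leqslant\sum_{j:\,M_j>x}w_j\leqslant\tau(x),
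\end{align*}
so $F_p\in\mathcal P(\tau)$. Finite mixtures of the $H_j$ have bounded support and also belong to $\mathcal P(\tau)$. An estimator as in (a) or (b) would therefore contradict the corresponding part of Theorem \ref{lower}.

For (d), suppose that such an estimator exists. Define $D_n$ as in Step 2 of the previous proof, with $F^\circ=H_0$ the point mass at $1$ and $H_j$ the point mass at $M_j=2^j$. By \eqref{pole}, we can fix $j$ so that $\rho\leqslant1/16$ and $D_n(-\rho)$ is a non-zero constant. The polynomials $3^nD_n$ are pointwise bounded on $[0,1/2]$. Lemma \ref{poly}(i) then gives $\limsup_n|D_n(-\rho)|^{1/n}\leqslant2/3$, a contradiction.
\end{proof}

\begin{remark}
For $m=2$, Theorem \ref{main} concerns the classical Gini coefficient. For $\tau(x)=\exp(-x^\beta)$, it gives three regimes. If $\beta\geqslant1$, exponentially small bias is available with the same asymptotic variance as $\widehat{IG}_m$. If $1/2\leqslant\beta<1$, it is available, but at some population the mean absolute error must then grow exponentially along a subsequence. If $\beta<1/2$, it is not available. The classes defined by lognormal or Pareto tails fall in the last regime. This says nothing about estimation within the parametric lognormal or Pareto family.
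\end{remark}

The obstruction does not depend on atoms. It appears already among gamma mixtures.

\begin{corollary}
Some estimator of $IG_m$ is unbiased for all gamma populations and has exponentially small bias at every finite mixture of gamma distributions. In contrast, for any fixed $\alpha,\lambda>0$, no estimator has exponentially small bias at all those mixtures of the laws $\text{Gamma}(\alpha+j,\lambda)$, $j\geqslant0$, whose moments are all finite.
\end{corollary}

\begin{proof}
Finite gamma mixtures have exponential tails, so the estimator of Theorem \ref{main}(b) applies. For the second assertion, take $H_j=\text{Gamma}(\alpha+j,\lambda)$, where $\lambda$ is the rate, and $w_j=\eta\exp(-j^{1/3})$ with $\eta>0$ small. Then $M_j=(\alpha+j)/\lambda$ and $\log(1/w_j)=o(\sqrt{M_j})$. All the $F_p$ and all finite mixtures of the $H_j$ have finite moments of every order. The result follows from Theorem \ref{lower}(a).
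\end{proof}

\section{Illustrative example}\label{sec:04}

Exponentially small biases are hard to detect by simulation, so we compute them exactly in a simple case. Let $m=2$ and $\Prob(X=0)=q=1-\Prob(X=1)$, with $0<q<1$, so that $IG_2=q$. If the sample contains $K\geqslant1$ ones, then $\widehat{IG}_2=(n-K)/(n-1)$. For the statistic of Proposition \ref{prop-cramer} we have $\zeta=1$, and so $Y_n=V(1)$. By \eqref{product} and \eqref{V},
\begin{align*}
\Bias(\widehat{IG}_2,F)={q-nq^n\over n-1},
\qquad
\Bias(\widetilde{IG}_2,F)={q-\nu q^\nu\over\nu-1}\,q^{\nu+1}.
\end{align*}
Table \ref{tab} evaluates these expressions at $q=1/2$. By Proposition \ref{factor}, the two estimators have the same asymptotic variance, and both are unbiased for gamma populations.

\begin{table}[!ht]
\centering
\caption{Exact bias of $\widehat{IG}_2$ and $\widetilde{IG}_2$ for the two-point population with $q=1/2$.}
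\label{tab}
\begin{tabular}{ccc}
\toprule
$n$ & $\widehat{IG}_2$ & $\widetilde{IG}_2$\\
\midrule
9  & $6.0\times10^{-2}$ & $3.9\times10^{-3}$\\
30 & $1.7\times10^{-2}$ & $2.7\times10^{-5}$\\
60 & $8.5\times10^{-3}$ & $1.3\times10^{-8}$\\
90 & $5.6\times10^{-3}$ & $8.0\times10^{-12}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:05}

We have determined the tail classes on which the $m$th Gini index can be estimated with exponentially small bias. The boundary is Hardy's condition for unrestricted estimators and Cram\'er's condition for stable ones. Beyond these boundaries every subexponential rate remains attainable, and requiring exact unbiasedness for gamma populations changes none of these conclusions.

The results are pointwise in the population, and the constants in the exponents have not been optimized. The estimators may take values outside $[0,1]$. They also depend on the unit in which incomes are recorded, although the theorems hold for every choice of unit. The estimator built from Proposition \ref{prop-hardy} serves to locate the boundary: by Theorem \ref{main}(b), it cannot be stable throughout Hardy's class. For applications, the one built from Proposition \ref{prop-cramer} is the natural choice.

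\begin{thebibliography}{}

\bibitem[Baydil et~al., 2025]{Baydil2025}
Baydil, B., de~la Pe\~na, V.~H., Zou, H., and Yao, H. (2025).
\newblock Unbiased estimation of the Gini coefficient.
\newblock {\em Statistics and Probability Letters}.

\bibitem[Borwein and Erd\'elyi, 1995]{Borwein1995}
Borwein, P. and Erd\'elyi, T. (1995).
\newblock {\em Polynomials and Polynomial Inequalities}.
\newblock Springer, New York.

\bibitem[Bousquet et~al., 2021]{Bousquet2021}
Bousquet, O., Hanneke, S., Moran, S., van Handel, R., and Yehudayoff, A. (2021).
\newblock A theory of universal learning.
\newblock In {\em Proceedings of the 53rd ACM Symposium on Theory of Computing}.

\bibitem[Chopin et~al., 2024]{Chopin2024}
Chopin, N., Crucinio, F.~R., and Singh, S.~S. (2024).
\newblock Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations.
\newblock arXiv:2403.20313.

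\bibitem[Deltas, 2003]{Deltas2003}
Deltas, G. (2003).
\newblock The small-sample bias of the Gini coefficient: Results and implications for empirical research.
\newblock {\em Review of Economics and Statistics}, 85:226--234.

\bibitem[Gavilan-Ruiz et~al., 2024]{Gavilan2024}
Gavilan-Ruiz, J.~M., Ruiz-G\'andara, \'A., Ortega-Irizo, F.~J., and Gonzalez-Abril, L. (2024).
\newblock Some notes on the Gini index and new inequality measures: The $n$th Gini index.
\newblock {\em Stats}, 7:1354--1365.

\bibitem[Hartley and Ross, 1954]{Hartley1954}
Hartley, H.~O. and Ross, A. (1954).
\newblock Unbiased ratio estimators.
\newblock {\em Nature}, 174:270--271.

\bibitem[Hoeffding, 1948]{Hoeffding1948}
Hoeffding, W. (1948).
\newblock A class of statistics with asymptotically normal distribution.
\newblock {\em Annals of Mathematical Statistics}, 19:293--325.

\bibitem[Jiao and Han, 2020]{JiaoHan2020}
Jiao, J. and Han, Y. (2020).
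\newblock Bias correction with jackknife, bootstrap, and Taylor series.
\newblock {\em IEEE Transactions on Information Theory}, 66:4392--4418.

\bibitem[Leja, 1933]{Leja1933}
Leja, F. (1933).
\newblock Sur les suites de polyn\^omes born\'ees presque partout sur la fronti\`ere d'un domaine.
\newblock {\em Mathematische Annalen}, 108:517--524.

\bibitem[Moka et~al., 2019]{Moka2019}
Moka, S., Kroese, D.~P., and Juneja, S. (2019).
\newblock Unbiased estimation of the reciprocal mean for non-negative random variables.
\newblock arXiv:1907.01843.

\bibitem[Stoyanov and Lin, 2013]{Stoyanov2013}
Stoyanov, J. and Lin, G.~D. (2013).
\newblock Hardy's condition in the moment problem for probability distributions.
\newblock {\em Theory of Probability and Its Applications}, 57:699--708.

\bibitem[Vila and Quintino, 2026]{VilaQuintino2026}
Vila, R. and Quintino, F. (2026).
\newblock Exact finite-sample bias, variance, and MSE of normalized scale-invariant inequality indices under Gamma mixture models.
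\newblock arXiv:2610.05621.

\bibitem[Vila and Saulo, 2025]{VilaSaulo2025}
Vila, R. and Saulo, H. (2025).
\newblock The $m$th Gini index estimator: Unbiasedness for gamma populations.
\newblock arXiv:2504.19381.

\bibitem[Vila and Saulo, 2026]{VilaSaulo2026}
Vila, R. and Saulo, H. (2026).
\newblock Bias analysis of a linear order-statistic inequality index estimator: Unbiasedness under gamma populations.
\newblock arXiv:2602.14861.

\bibitem[Vila et~al., 2026a]{VSQ2026a}
Vila, R., Saulo, H., and Quintino, F. (2026a).
\newblock Unbiased estimation of normalized scale-invariant indices under the Gamma distribution.
\newblock arXiv:2606.22712.

\bibitem[Vila et~al., 2026b]{VSQ2026b}
Vila, R., Saulo, H., and Quintino, F. (2026b).
\newblock Income inequality estimation with gamma mixtures.
\newblock arXiv:2607.05763.

\bibitem[Withers and Nadarajah, 2010]{Withers2010}
Withers, C.~S. and Nadarajah, S. (2010).
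\newblock Nonparametric estimates of low bias.
\newblock arXiv:1008.0127.

\bibitem[Zou et~al., 2025]{Zou2025}
Zou, H., Yao, H., and de~la Pe\~na, V.~H. (2025).
\newblock A scalable formula for the moments of a family of self-normalized statistics.
\newblock arXiv:2509.14428.

\end{thebibliography}

\end{document}
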